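# Hamiltonian learning for interacting bosons near the Heisenberg limit without quantum control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that interacting lattice bosons can be learned at a nearly Heisenberg-limited rate while nothing is applied to the system during its evolution. Each experiment prepares a product of coherent states, waits, and performs homodyne detection. For a Bose–Hubbard Hamiltonian whose interactions are bounded away from zero, we estimate all frequencies, interaction strengths, squared hopping magnitudes and real parts of plaquette amplitudes to error $\epsilon$. The total evolution time is $\epsilon^{-1}e^{O(\sqrt{\log(1/\epsilon)})}$, with $e^{O(\sqrt{\log(1/\epsilon)})}$ photons per mode, independently of the system size. For real hopping bounded away from zero, we recover every coefficient. With the same photon budget, free bosons require time $\epsilon^{-2+o(1)}$, and so do the gauge-dependent hopping phases. Interactions therefore make learning quadratically faster. The main technique is to use the initial state to create the conservation laws that earlier protocols impose by control.

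## 1 Introduction

In Hamiltonian learning one estimates the coefficients of $H$ from experiments with $e^{-iHt}$. Repeating short experiments gives precision $\epsilon$ in total evolution time about $\epsilon^{-2}$, the standard quantum limit (SQL). Long coherent evolutions can lower this to $\epsilon^{-1}$, the Heisenberg limit. In a many-body system, the obstacle is that local coherence is usually lost after a short time.

Existing protocols overcome this obstacle by acting on the system while it evolves. Huang, Tong, Fang and Su [2] decouple qubits with random Pauli gates. Li, Tong, Ni, Gefen and Ying [1] reach the Heisenberg limit for the Bose–Hubbard model with random phase shifters and beam splitters. Their analysis asks for a pulse rate of order $N^2/\epsilon$ on $N$ modes, and they list the growth of this rate with the precision as an open problem. More general bosonic Hamiltonians have since been treated with strong engineered dissipation [3], or with displacements and random unitaries [4]. For qubits, the control has been weakened to gates at long intervals [5, 6], and to static single-qubit fields, first in small systems [7] and then on lattices [8].

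There is good evidence against removing control altogether. Dutkiewicz, O'Brien and Schuster [9] proved that control-free learning obeys the SQL whenever some change of parameters preserves the spectrum. They proved the same for learning extensively many parameters from states that thermalize. Recent control-free protocols for many-body systems accordingly work at the SQL [10, 11].

We show that interacting bosons escape both obstructions. To our knowledge, this gives the first control-free protocol that learns extensively many parameters of a non-integrable model with the Heisenberg exponent, at a cost independent of the system size.

The reason is that an anharmonic mode holding $n$ photons oscillates at frequency $\omega+\xi n$. By choosing initial amplitudes we can detune the modes from one another, using the unknown interaction in place of a control field. The interaction also singles out the site basis, so that local coefficients can be read from energy levels.

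Self-trapping of highly excited modes is familiar from the theory of discrete breathers [12]. Long-time stability from non-resonance conditions was proved for classical lattices in [13], and Bols and De Roeck [14] proved that transport is slow in high-density equilibrium states of the Bose–Hubbard chain. Our normal form belongs to this tradition and to that of Schrieffer–Wolff and prethermal expansions [15, 16]. For learning we need more than slow transport: a subsystem must stay nearly *pure*, with sharp and decodable frequencies, from a product initial state. The closest learning protocol is that of Shin, Lee, Marvian and Tong [8], which also performs parallel local spectroscopy under approximate conservation laws. There, the laws come from known external fields.

## 2 Results

We consider $N$ modes on a known graph with vertex set $\mathcal V$ and degree at most $D$. The Hamiltonian is that of [1]:

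$$
H=H_0+V,\qquad H_0=E_0(n)=\sum_i\Big(\omega_in_i+\frac{\xi_i}{2}n_i(n_i-1)\Big),\qquad V=\sum_{\langle i,j\rangle}h_{ij}b_i^\dagger b_j .
$$

The last sum is over ordered adjacent pairs, $h_{ji}=h_{ij}^*$, and $|h_{ij}|,|\omega_i|\le1$. We assume $\xi_*\le|\xi_i|\le1$ for a known $\xi_*>0$. The signs of the $\xi_i$ are arbitrary, and no disorder or genericity is assumed. The graph has *polynomial growth* if every ball of radius $r\ge1$ has at most $C_0r^d$ sites, for some $d\geq1$. This includes all finite-dimensional lattices.

A *control-free experiment* prepares a state, applies $e^{-iHt}$ once, and measures. It may depend on earlier outcomes. The total evolution time $T$ is the sum of the times $t$. As in [1], state-preparation and measurement (SPAM) errors are channels acting before and after the evolution. Their size is the sum of their diamond distances from the identity.

Fix $\ell_0\ge2$. A *probe* $P$ is a site, an edge, or a chordless cycle with at most $\ell_0$ sites. For an edge $\{1,2\}$ and a cycle $(1,\dots,\ell)$, respectively, put

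$$
W_P=|h_{12}|^2,\qquad W_P=2\operatorname{Re}(h_{12}h_{23}\cdots h_{\ell1}).
$$

Given nonzero hopping magnitudes, the second quantity determines the cosine of the flux through the cycle. Throughout, $C$ and $c$ are positive constants depending only on $D,\xi_*,\ell_0$, and on $C_0,d$ when these are defined.

**Theorem 1.** *Let $0<\epsilon<1/4$. There are control-free protocols, using only products of coherent states and homodyne measurements, that estimate every $\omega_i$, $\xi_i$ and $W_P$ with root mean squared error (RMSE) at most $\epsilon$, at the following costs.*

1. *On graphs of polynomial growth, $T\le\Gamma/\epsilon$ with $\Gamma=e^{C\sqrt{\log(1/\epsilon)}}$.*
2. *On all graphs, $T\le\Gamma/\epsilon$ with $\Gamma=e^{C\sqrt{\log(N/\epsilon)}}$.*
3. *On all graphs, $T\le N\Gamma/\epsilon$ with $\Gamma=C\log^C(N/\epsilon)$.*

*The mean photon number per mode is at most $\Gamma$, and SPAM errors of size $1/\Gamma$ are tolerated. The number of experiments is at most $\Gamma$ in cases 1 and 2, and at most $N\Gamma$ in case 3.*

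In case 1, even the product of the time and the photon number per mode is $\epsilon^{-1-o(1)}$. For the usual time-reversal invariant model, the whole Hamiltonian is recovered.

**Corollary 2.** *If the $h_{ij}$ are real and $|h_{ij}|\ge h_*>0$ on every edge, then every coefficient of $H$ can be estimated at the costs of Theorem 1, with constants that also depend on $h_*$.*

The next theorem shows that the exponent is optimal, that interactions are necessary, and that complex hopping phases cannot be included. A protocol has *photon budget* $\bar n\ge1$ if its input states satisfy $\langle n_i^4\rangle\le\bar n^4$. The protocols above have budget $O(\Gamma)$.

**Theorem 3.** *Consider two modes with known $\xi_1=\xi_2=\xi\in[0,1]$. Allow control-free protocols with arbitrary states, ancillas and measurements, and with photon budget $\bar n$. For small $\epsilon$, the following hold.*

1. *Estimating $\omega_1$ or $|h_{12}|^2$ with RMSE $\epsilon$ requires*
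$$T\ge c\min\Big\{\frac1{\bar n^4\epsilon^2},\ \frac1{\bar n^2\xi\epsilon}\Big\},$$
*even if $h_{12}$ is real and at least $1/4$.*
2. *Estimating a complex $h_{12}$ with RMSE $\epsilon$ requires $T\ge c/(\bar n^4\epsilon^2)$, for every $\xi$.*

For $\bar n=\epsilon^{-o(1)}$, the first bound is $\epsilon^{-1+o(1)}$ at fixed $\xi>0$, and $\epsilon^{-2+o(1)}$ at $\xi=0$. Bright inputs alone therefore cannot explain Theorem 1.

We now describe the protocol informally. The proofs are in the appendices.

### 2.1 Learning a self-trapped oscillator

Put $n\gg1$ photons on site $i$ and leave its surroundings empty. Moving one photon away changes the energy by about $\xi_in$, while the matrix element is only of order $\sqrt n$. The photons stay on the site, and their energy is

$$
E(n)=\omega_in+\frac{\xi_i}2n(n-1)+\sum_{j}\frac{|h_{ij}|^2\,n}{\omega_i+\xi_i(n-1)-\omega_j}+\cdots .
$$

A coherent state populates many consecutive levels. Homodyne tomography isolates the matrix element between levels $n+1$ and $n$, which rotates at frequency

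$$
\nu(n)=E(n+1)-E(n)=\xi_in+\omega_i+O(1/n).
$$

Robust frequency estimation [1, 17] determines $\nu(n)$ to precision $1/t$ from evolutions of length at most $t$.

The $O(1/n)$ correction is much larger than $\epsilon$ and depends on unknown neighboring coefficients. It has an expansion in powers of $1/n$, however. Measuring at $K$ intensities and extrapolating to $1/n=0$ removes it through order $K-1$, without any model of the neighborhood.

### 2.2 Learning couplings and fluxes

Now populate all $\ell$ sites of an edge or a cycle, with well-separated intensities $n_i\approx sx_i$. Let $\Delta_P$ take one finite difference in each of these occupation numbers. This removes every contribution to the energy $E_P$ that fails to involve all sites of $P$. The shortest remaining process carries a photon once around $P$, and we find

$$
\lim_{s\to\infty}s^{2\ell-2}\,\Delta_PE_P(sx)=W_P\,G_\xi(x)
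$$

for an explicit rational function $G_\xi$. The same extrapolation then gives $W_P$. No beam splitter is needed, even for preparation or readout.

### 2.3 Learning an $N$-mode system

Treating one probe at a time gives case 3 of Theorem 1. To remove the factor $N$, we must excite many probes at once. Each probe emits a stray photon with small probability, and over a time $1/\epsilon$ such photons can travel far and dephase other probes.

We surround each probe by an empty *moat* of width $K$, and fill all remaining sites with bright coherent states whose frequencies are mutually non-resonant. These sites form a *wall* that stray photons cannot cross. There are $e^{O(K)}$ resonances to avoid near each site, so intensities $s=e^{O(K)}$ suffice. The probe then stays coherent for a time $s^{\Omega(K)}=e^{\Omega(K^2)}$. This explains the choice $K\approx\sqrt{\log(1/\epsilon)}$.

Designing the wall requires the $\xi_i$ only to precision $e^{-O(K)}$. A preliminary round of short experiments provides this.

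## 3 Discussion

For interacting bosons, the Heisenberg exponent can be obtained through state preparation alone. This is consistent with [9]. The quantities that we learn are encoded in energy levels, and our states do not thermalize during an experiment. It also agrees with the conjecture in [9] that Heisenberg-limited learning requires ergodicity to be delayed.

Removing control has a price. Compared with [1], our time has a subpolynomial overhead, our photon number grows with the precision, and our SPAM tolerance shrinks with it. The constants are not optimized, and the quartic model must remain accurate at the intensities used. We do not know whether the overhead can be made polylogarithmic and independent of $N$ at the same time, or how well one can do with a bounded number of photons per mode.

## 4 Methods

### 4.1 Enforcing symmetry through the initial state

A *pattern* is a vector $x\in[0,1]^{\mathcal V}$. A site is *occupied* if $x_i>0$, and the other sites are partitioned into sets called *moats*. At intensity $s$, the initial state is $\bigotimes_i|\sqrt{sx_i}\rangle$.

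For $k\in\mathbb Z^{\mathcal V}$, write $|k|=\sum_i|k_i|$ and $\lambda_k(n)=\sum_ik_i\xi_in_i$. Call $k$ *active* if $k_i\neq0$ at some occupied site. Let $\mathcal K$ be the set of $k$ with $|k|\le2K$ whose support lies in a connected set of at most $K+1$ sites. For $0<\gamma\le1$, a pattern is *$(K,\gamma)$-admissible* if:

- **(i)** $|\lambda_k(x)|\ge\gamma$ for every active $k\in\mathcal K$;
- **(ii)** distinct moats are at distance greater than $K$;
- **(iii)** at most $1/\gamma$ occupied sites lie within distance $K$ of any one moat.

A probe $P=\{1,\dots,\ell\}$ is *$\kappa$-isolated* if its sites are occupied, $x_{i+1}\le\kappa x_i$ for $i<\ell$, and all other sites within distance $K$ of $P$ lie in one moat $M$.

**Theorem 4.** *Let $K\ge\max\{10,\ell_0\}$, let $x$ be $(K,\gamma)$-admissible, and let $P$ be $\kappa$-isolated with $\kappa\le\xi_*/2$. There is a real rational function $E_P$, independent of $s$ and $t$, with the following property. Suppose that*

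$$
s\ge(C_1K/\gamma)^{C_1},\qquad N(1+t)\le s^{K/4},\tag{1}
$$

*where $C_1$ is a sufficiently large constant. Then the reduced state of the probe at time $t\ge0$ satisfies*

$$
\big\|\rho_P(t)-e^{-iE_P(n)t}|\psi_P\rangle\langle\psi_P|e^{iE_P(n)t}\big\|_1\le C(\sqrt\kappa+s^{-1/3}).
$$

*Here $\psi_P$ is the initial coherent state of $P$, projected onto $|n_i-sx_i|\le s^{2/3}$ for all $i\in P$.*

The proof constructs an effective Hamiltonian that conserves the photon number of every occupied site and of every moat. In [1], symmetries of this kind are produced by averaging over applied unitaries. Here the anharmonic evolution performs the averaging.

## A Estimation subroutines

We use the deterministic part of robust frequency estimation [1, proof of Theorem 1], which builds on [17].

**Lemma 5** ([1]). *Let $|\nu|<\nu_{\max}$ and $t_j=2^j\pi/(3\nu_{\max})$ for $0\le j<J$. Given each $\nu t_j$ modulo $2\pi$ with error less than $\pi/3$, one can compute $\nu$ with error at most $\pi/(3t_{J-1})$.*

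The next lemma is the pattern-function method of homodyne tomography [18].

**Lemma 6.** *Measure $X_\theta=(e^{-i\theta}b+e^{i\theta}b^\dagger)/\sqrt2$ at a uniformly random $\theta\in[0,\pi)$. Every Fock matrix element $\langle m|\rho|n\rangle$ has an unbiased estimator bounded by $C(m+n+1)$. For several modes, use independent angles and multiply the estimators.*

*Proof.* Let $\mathcal D(\beta)=e^{\beta b^\dagger-\beta^*b}$. Then $\rho=\pi^{-1}\int\operatorname{Tr}(\rho\mathcal D(\beta))\mathcal D(-\beta)\,d^2\beta$ and $\mathcal D(ire^{i\theta})=e^{i\sqrt2rX_\theta}$. For outcome $y$, the estimator

$$
\int_{\mathbb R}|r|\,e^{i\sqrt2ry}\langle m|\mathcal D(-ire^{i\theta})|n\rangle\,dr
$$

is therefore unbiased. Since $|\langle m|\mathcal D(\beta)|n\rangle|$ is radial, the estimator is bounded by $\pi^{-1}$ times the $L^1$ norm of this function.

Each matrix element of $\mathcal D$ has $L^2$ norm $\sqrt\pi$. The identity $\beta^2\mathcal D=[b,[b,\mathcal D]]$ then bounds the $L^2$ norm of $\beta^2\langle m|\mathcal D|n\rangle$ by $C(m+n+1)$. Cauchy–Schwarz with weight $1+|\beta|^4$ bounds the $L^1$ norm. ∎

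We need a well-conditioned form of Richardson extrapolation.

**Lemma 7.** *Let $q_0$ be a positive integer and $s\ge CK^2q_0$. For $1\le a\le K$, let $s_a$ be the least multiple of $q_0$ that is at least $sK^2/a^2$, so that $s\le s_a\le2K^2s$. Let $\varphi$ be analytic for $|z|\ge s^{3/4}$, including at infinity, with $|\varphi|\le\Phi$ on $|z|=s^{3/4}$. From the values $\varphi(s_a)$ with errors at most $\delta$, one can compute $\varphi(\infty)$ with error at most $4K(\delta+2\Phi s^{-K/4})$.*

*Proof.* Use the Lagrange weights $L_a=\prod_{b\ne a}s_a/(s_a-s_b)$, which are exact for polynomials in $1/z$ of degree less than $K$. Before rounding the nodes,

$$
|L_a|=\prod_{b\ne a}\frac{b^2}{|b^2-a^2|}=\frac{2(K!)^2}{(K-a)!(K+a)!}\le2 .
$$

The unrounded nodes are at least $s/K$ apart, so rounding multiplies each factor by $1+O(Kq_0/s)$. Hence $|L_a|\le4$. By Cauchy's estimate, the terms of degree at least $K$ in the expansion of $\varphi$ in $1/z$ sum to at most $2\Phi s^{-K/4}$ when $|z|\ge s$. ∎

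The last subroutine supplies the coarse estimates.

**Lemma 8.** *For small $\delta>0$ and $0<p<1/2$, one can estimate each $\xi_i$ and $h_{ij}$ to error $\delta$, with failure probability at most $p$ per coefficient, from $C\delta^{-12}\log(1/p)$ control-free experiments of duration at most one. These use coherent states with one photon per mode on average and homodyne detection, and tolerate SPAM errors of size $\delta^6$.*

*Proof.* Draw the amplitudes $\alpha_j$ independently from the complex Gaussian distribution with $\mathbb E|\alpha_j|^2=1$. The average state $\rho_{\rm th}\propto2^{-\sum_jn_j}$ is stationary. Let $m(t)=\langle b_i\rangle_{\alpha,t}$. Then $m(0)=\alpha_i$ and

$$
m'(0)=-i\Big(\omega_i\alpha_i+\xi_i|\alpha_i|^2\alpha_i+\sum_jh_{ij}\alpha_j\Big).
$$

The operator $O=[H,[H,b_i]]$ is a local polynomial. Stationarity gives $\mathbb E|m''(t)|^2\le\operatorname{Tr}(\rho_{\rm th}O^\dagger O)\le C$ for all $t$. With $f=\alpha_i^*(|\alpha_i|^2-2)/2$, Gaussian moments yield $\mathbb E[fm(t)]=-i\xi_it+O(t^2)$. With $f=\alpha_j^*$, $j\ne i$, they yield $-ih_{ij}t+O(t^2)$.

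Measure $X_0$ or $X_{\pi/2}$ on every mode. By stationarity and Cauchy–Schwarz, $f$ times an outcome has bounded second moment. Replace this product by zero whenever its modulus exceeds $\delta^{-3}$. This truncation and the SPAM errors each change its mean by $O(\delta^3)$. Hoeffding's inequality gives sampling error $\delta^3$. Taking $t=c\delta$, the error in a coefficient is $O(t+\delta^3/t)\le\delta$. ∎

## B The effective Hamiltonian

Let $B^k=\prod_i(b_i^\dagger)^{\max(k_i,0)}b_i^{\max(-k_i,0)}$. We first compute in the algebra of finite sums $\sum_kB^kf_k(n)$ with rational $f_k$. The commutation relations give

$$
(B^kf)(B^lg)=B^{k+l}\,\pi_{k,l}(n)\,f(n+l)\,g(n).\tag{2}
$$

For each $i$, the polynomial $\pi_{k,l}$ has $(|k_i|+|l_i|-|k_i+l_i|)/2$ factors $n_i+\sigma$, with $|\sigma|\le|l_i|$. The number of factors is symmetric in $k$ and $l$. The adjoint is $(B^kf)^\dagger=\bar f(n)B^{-k}$.

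A *diagram of order $p$* is a multiset of $p$ directed edges with connected union. Its support $X$ has at most $p+1$ sites. Moving one photon along each edge gives a displacement $k$ with $|k|\le2p$, $|k_i|\le p$ and $\sum_ik_i=0$. A *term* on this diagram is an expression

$$
\mu\,B^k\,\frac{\prod_{a=1}^{m_1}(n_{i_a}+\sigma_a)}{\prod_{b=1}^{m_2}(\lambda_{k_b}(n)+\sigma'_b)}.\tag{3}
$$

Here $i_a\in X$, each $k_b\in\mathcal K$ is active and supported in $X$, $|k_b|\le2p$, and $|\sigma_a|,|\sigma_b'|\le4p^2$. The term depends on $h$ only through $\mu$, which is proportional to the product of the hopping amplitudes on the diagram. Its *degree* is $|k|/2+m_1-m_2$. We use two types:

- an *$H$-term* has degree $2-p$ and $m_2\le2p-2$;
- an *$S$-term* has degree $1-p$ and $m_2\le2p-1$.

In both cases $|k|/2+m_1\le p$. For $F$ presented as a sum of terms, put $\|F\|_{\rm loc}=\max_i\sum_{X\ni i}|\mu|$. The hopping $V$ is a sum of $H$-terms of order one, with $\|V\|_{\rm loc}\le2D$.

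Between bright sites, hopping matrix elements are as large as the energy denominators. The expansion is nevertheless controlled, because every commutator lowers the degree.

**Lemma 9.** *Let $F$ be a sum of $S$-terms of order $p$, let $F'$ be a sum of $H$-terms of order $p'$, and put $r=p+p'$. Then $[F,F']$ is a sum of $H$-terms of order $r$, and*
$$\|[F,F']\|_{\rm loc}\le48r^4\|F\|_{\rm loc}\|F'\|_{\rm loc}.$$

*Proof.* Terms with disjoint supports commute. For two overlapping terms, (2) writes both of their products in the form (3), on the union of the diagrams. Both have coefficient $\mu\mu'$, degree $3-r$, and $m_2\le2r-3$, so they have at most $3r$ affine factors. The shift of $n$ in (2) changes a constant by at most $2pp'$, so all constants remain bounded by $4r^2$.

The factors of the two products can be matched so that they differ only in these constants. Telescope the difference, one factor at a time, using

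$$
(n_i+\sigma)-(n_i+\sigma')=\sigma-\sigma',\qquad
\frac1{\lambda+\sigma}-\frac1{\lambda+\sigma'}=\frac{\sigma'-\sigma}{(\lambda+\sigma)(\lambda+\sigma')}.
$$

This gives at most $3r$ terms, each of degree $2-r$, with $m_2\le2r-2$ and coefficient at most $8r^2|\mu\mu'|$ in modulus. Summing over overlapping pairs whose union contains a given site contributes a factor $(p+1)+(p'+1)\le2r$. ∎

**Lemma 10.** *There are an anti-Hermitian sum of $S$-terms $S=\sum_{p=1}^KS_p$ and a Hermitian sum of $H$-terms $Z=\sum_{p=1}^KZ_p$, indexed by order, with the following properties. All displacements in $S$ are active, and none in $Z$ is. With $H_{\rm eff}=H_0+Z$, the remainders*

$$
\mathcal R_1=\sum_{m=0}^K\frac{\operatorname{ad}_S^mH}{m!}-H_{\rm eff},\qquad \mathcal R_2=\operatorname{ad}_S^{K+1}H
$$

*are sums of $H$-terms of orders $K<p\le3K^2$. The order-$p$ parts of $S,Z,\mathcal R_1,\mathcal R_2$ have local norm at most $(CK^{12})^p$.*

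*Proof.* The order-$p$ part of the formal series $e^{\operatorname{ad}_S}H$ is $[S_p,H_0]+F_p$, where $F_1=V$ and $F_p$ involves only $S_1,\dots,S_{p-1}$. Let $Z_p$ consist of the inactive terms of $F_p$. For each active term $B^kf$ of $F_p$, include in $S_p$ the term

$$
\frac{B^kf(n)}{E_0(n+k)-E_0(n)}=\frac{B^kf(n)}{\lambda_k(n)+E_0(k)},
$$

with the denominator acting on the right. Since $k\in\mathcal K$ and $|E_0(k)|\le4p^2$, this is an $S$-term. Moreover $[S_p,H_0]=Z_p-F_p$, which is a sum of $H$-terms. Lemma 9 lets the induction continue.

The element $S_p$ is the unique solution of this commutator equation with only active displacements. Hence it is anti-Hermitian whenever $F_p$ is Hermitian, and both properties follow by induction.

Put $a_p=48K^4\|F_p\|_{\rm loc}$. Every nested commutator in $F_p$ ends in $V=F_1$ or in some $Z_j-F_j$. Since $\|S_j\|_{\rm loc}\le\|F_j\|_{\rm loc}$, Lemma 9 gives

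$$
a_p\le2\sum_{m\ge2}\ \sum_{p_1+\dots+p_m=p}a_{p_1}\cdots a_{p_m}\qquad(2\le p\le K).
$$

Let $z=1/(960DK^4)$ and $y_p=\sum_{j\le p}a_jz^j$. Then $y_1\le1/10$ and $y_p\le1/10+2y_{p-1}^2/(1-y_{p-1})$, so $y_p\le1/5$. Thus $\|F_p\|_{\rm loc}\le(CK^4)^p$.

By construction, the remainders contain only orders from $K+1$ to $K(K+1)+1$. Each order-$p$ part is a sum of at most $2^p$ nested commutators. Each of these needs fewer than $p$ applications of Lemma 9, at a cost of at most $48(3K^2)^4$ per application. ∎

Now assume admissibility and the first inequality in (1). Suppose that $z\in\mathbb C$ and $n\in\mathbb C^{\mathcal V}$ satisfy

$$
|z|\ge s^{3/4},\qquad\max_i|n_i-zx_i|\le7|z|^{2/3}.\tag{4}
$$

Every numerator factor in Lemma 10 then has modulus at most $2|z|$. Every denominator factor has modulus at least

$$
\gamma|z|-14K|z|^{2/3}-36K^4\ge\gamma|z|/2 .
$$

Thus each term $B^kf$ satisfies

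$$
(2|z|)^{|k|/2}|f(n)|\le|\mu|\,(8/\gamma^2)^p\,|z|^{\rm degree}.\tag{5}
$$

We choose $C_1$ so large that $8CK^{12}/\gamma^2\le s^{1/100}$, with $C\geq1$ as in Lemma 10.

Call each occupied site and each moat a *block*, and write $n_I=\sum_{i\in I}n_i$ and $x_I=\sum_{i\in I}x_i$ for a block $I$. The displacement of a term of $Z$ vanishes on occupied sites and sums to zero. By (ii), its support meets at most one moat. Therefore $H_{\rm eff}$ conserves every $n_I$.

A term of $Z$ whose support meets an isolated probe $P$ is supported in $P\cup M$. If its displacement is nonzero, it contains an annihilation operator on $M$ and kills the vacuum of $M$. On states with $M$ empty, we therefore have

$$
H_{\rm eff}=E_P(n_P)+H_{\rm rest},\qquad E_P(n_P)=E_0(n_P,0)+\sum f(n_P,0).\tag{6}
$$

The sum is over terms of $Z$ with $k=0$ that meet $P$, and $H_{\rm rest}$ does not act on $P$. The terms that miss $P$ have a Hermitian sum, because they are what remains when $h$ is set to zero on edges meeting $P$. Hence $E_P$ is real. By (5),

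$$
|E_P(zx_P+u)|\le C|z|^2\qquad\text{for }|z|\ge s^{3/4},\quad\|u\|_\infty\le2\sqrt s.\tag{7}
$$

## C Reading the coefficients from the energy levels

For $P=\{1,\dots,\ell\}$, let $\Delta_if(n)=f(n+e_i)-f(n)$, $\Delta_P=\Delta_1\cdots\Delta_\ell$ and $\nu=\Delta_1E_P$. In this appendix $x$ stands for $x_P$.

**Lemma 11.** *Fix an offset $u$, and let $z\to\infty$. If $\ell=1$, then*
$$\nu(zx+u)=\xi_1(zx+u)+\omega_1+O(1/z).$$
*If $\ell\ge2$, then $z^{2\ell-2}\Delta_PE_P(zx+u)\to W_PG_\xi(x)$, where*

$$
G_\xi(x)=\frac{\partial^\ell}{\partial x_1\cdots\partial x_\ell}\ \sum_{i=1}^\ell x_i\prod_{j\ne i}\frac{\xi_ix_i}{(\xi_ix_i-\xi_jx_j)^2}.\tag{8}
$$

*Proof.* Let $f$ be an order-$p$ summand in (6). The linear parts of its denominators do not vanish at $x$. Thus $z^{p-2}f(zy)$ converges to a limit $f_\infty(y)$, uniformly in a complex neighborhood of $x$. Derivatives converge too, so

$$
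\Delta_Pf(zx+u)=z^{2-p-\ell}\big(\partial_1\cdots\partial_\ell f_\infty(x)+o(1)\big).
$$

Since $k=0$ forces $p\ge2$, this proves the case $\ell=1$.

For $\ell\ge2$, the operator $\Delta_P$ kills $E_0$ and every term whose support does not contain $P$. In a diagram with $k=0$, every site of the support has an outgoing edge. The surviving diagrams thus have $p\ge\ell$, with equality only for a directed cycle through exactly the sites of $P$. There is one such diagram for an edge and two for a chordless cycle, and their hopping products sum to $W_P$. It remains to compute the coefficient $g(n)$ of one such product in $E_P$.

Treat $h_{ij}$ and $h_{ji}$ as independent variables, and set all amplitudes off the directed cycle to zero. Then $H_{\rm eff}$ is diagonal, and $He^{-S}|n\rangle=E_P(n)e^{-S}|n\rangle$ holds through order $K$ as a formal series. So $E_P(n)$ is the Rayleigh–Schrödinger series of this eigenvalue. This holds on the integer points of (4), which include arbitrarily large boxes and hence determine the rational function $g$.

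No proper nonempty subset of the $\ell$ hops has zero displacement. Consequently $g$ is a sum over the $\ell!$ orderings of the hops. Each ordering contributes the product of its bosonic matrix elements, divided by $\prod(E_0(n)-E_0(n'))$ over its $\ell-1$ intermediate states $n'$. We evaluate this sum with atomic Green functions, as in strong-coupling expansions [19].

The sum is rational in $(n,\omega,\xi)$. Put $\Omega_i=\omega_i+\xi_in_i$. It suffices to treat positive integers $n_i$ and the open set of parameters where $\Omega_i-\xi_i<0<\Omega_i$ and the $\Omega_i-\xi_i$ are distinct. There, every intermediate state has higher energy, and

$$
\frac1{E_0(n)-E_0(n')}=-\int_0^\infty e^{-\tau(E_0(n')-E_0(n))}\,d\tau .
$$

Summing over orderings now amounts to integrating over the times of the hops, with one time fixed. If site $i$ emits a photon a time $\tau$ after receiving one, it contributes

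$$
g_i(\tau)=(n_i+1)e^{-\Omega_i\tau}\mathbf 1_{\tau>0}+n_ie^{-(\Omega_i-\xi_i)\tau}\mathbf 1_{\tau<0}.
$$

These delays sum to zero, so $g=(-1)^{\ell-1}(g_1*\cdots*g_\ell)(0)$. We have $\int g_j(\tau)e^{iy\tau}d\tau=-\chi_j(iy)$, where

$$
\chi_j(\zeta)=\frac{n_j+1}{\zeta-\Omega_j}-\frac{n_j}{\zeta-\Omega_j+\xi_j}=\frac{\zeta-\omega_j+\xi_j}{(\zeta-\Omega_j)(\zeta-\Omega_j+\xi_j)}.
$$

Fourier inversion, with the contour closed to the left, gives

$$
g(n)=-\frac1{2\pi i}\int_{-i\infty}^{i\infty}\prod_j\chi_j(\zeta)\,d\zeta=\sum_in_i\prod_{j\ne i}\chi_j(\Omega_i-\xi_i).
$$

This does not depend on the orientation, and $\lim z^{\ell-2}g(zx)$ is the sum in (8). ∎

We must also choose intensities at which $G_\xi$ is not too small. Put $q=K^{2\ell_0+10}$, let $m_*$ be a sufficiently large constant integer, and consider the grid

$$
x_i=j_iq^{-i},\qquad j_i\in\{1,\dots,m_*\}.\tag{9}
$$

On this grid $x_{i+1}\le\kappa x_i$ with $\kappa=m_*/q$. For large $K$, every nonzero $k$ supported in $P$ with $|k|\le2K$ satisfies

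$$
|\lambda_k(x)|\ge(\xi_*-2K\kappa)\,q^{-\ell_0}\ge\xi_*q^{-\ell_0}/2,\tag{10}
$$

because its first nonzero coordinate dominates.

**Lemma 12.** *For large $K$ and every allowed $\xi$, some point of the grid (9) has $|G_\xi(x)|\ge K^{-C}$. At every grid point, $|\nabla_\xi G_\xi(x)|\le K^C$.*

*Proof.* In the variables $y_i=\xi_ix_i$,

$$
G_\xi=2^{\ell-1}\Big(\prod_j\xi_j\Big)\sum_i\frac1{\xi_i}\,\frac{\partial}{\partial y_i}\Big[y_i^\ell\prod_{j\ne i}(y_i-y_j)^{-3}\Big].
$$

For $\ell=2$, its value at $y_2=0$ is $-2\xi_2/y_1^2$. For $\ell\ge3$, some pair $\xi_i,\xi_j$ has the same sign. The coefficient of the fourth-order pole at $y_i=y_j$ is a nonzero function times $\xi_i^{-1}+\xi_j^{-1}$. Thus $G_\xi$ never vanishes identically.

The polynomial $G_\xi\prod_{i<j}(y_i-y_j)^4$ in $x$ has bounded degree, and we take $m_*$ larger than this degree. By compactness in $\xi$, one of its coefficients has modulus at least $c$. After the substitution (9), one has modulus at least $cq^{-\ell_0m_*}$. Interpolation on the grid gives a value of this order, and $|y_i-y_j|\le2$ proves the first claim. The second follows from (10). ∎

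## D Deviation from the effective dynamics

*Proof of Theorem 4.* Let $w=s^{2/3}$. Let $\Pi_j$ project onto the Fock states with $|n_I-sx_I|\le jw$ for every block $I$. These projectors have finite rank.

On the range of $\Pi_6$, the operator $B^k$ has norm at most $(2s)^{|k|/2}$ for all displacements in Lemma 10. By (5), the order-$p$ terms containing a given site have norms summing to at most $s^{{\rm degree}+p/100}$. In particular,

$$
\|\mathcal R_1\Pi_6\|,\ \|\mathcal R_2\Pi_6\|\le Ns^{-K/2}.\tag{11}
$$

Every term of $S$ contains an occupied site and has diameter at most $K$. By (iii), the terms of $S$ meeting a given block have norms summing to at most $s^{1/10}$. Define the anti-Hermitian operator $\hat S=\Pi_5S\Pi_5$ and the unitary $U=e^{\hat S}$.

**Step 1: $U$ changes photon numbers only slightly.** Let $Y=\pm(n_I-sx_I)/K$. Each term of $S$ changes $Y$ by at most one, so $\|e^Y\hat Se^{-Y}-\hat S\|\le2s^{1/10}$. Since $\hat S$ is anti-Hermitian,

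$$
\|e^Ye^{\theta\hat S}e^{-Y}\|\le e^{2s^{1/10}}\qquad(|\theta|\le1).
$$

The amplitude to go from $Y\le jw/K$ to $Y>(j+1)w/K$ is thus at most $e^{2s^{1/10}-w/K}\le e^{-\sqrt s}$. Summing over blocks and signs,

$$
\|(1-\Pi_{j+1})e^{\theta\hat S}\Pi_j\|\le2Ne^{-\sqrt s}\qquad(j=1,2).\tag{12}
$$

**Step 2: $U$ intertwines the two evolutions.** Let $\hat H=\Pi_6H\Pi_6$. The unitary $U$ preserves the range of $\Pi_5$, on which $\hat H=H$. Taylor's formula gives

$$
U\hat HU^\dagger=\sum_{m=0}^K\frac{\operatorname{ad}_{\hat S}^m\hat H}{m!}+\int_0^1\frac{(1-\theta)^K}{K!}\,e^{\theta\hat S}\big(\operatorname{ad}_{\hat S}^{K+1}\hat H\big)e^{-\theta\hat S}\,d\theta .
$$

A product of at most $K+2$ factors $S$ or $H$ changes each occupation and each $n_I$ by at most $K(K+2)\le w$. Acting on the range of $\Pi_3$, it therefore meets neither a cutoff nor a vanishing denominator. On that range, the algebraic identities of Lemma 10 hold for $\hat S$ and $\hat H$.

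Multiply Taylor's formula on the right by $\Pi_2$. The sum becomes $(H_{\rm eff}+\mathcal R_1)\Pi_2$. In the integral, insert $\Pi_3+(1-\Pi_3)$ to the left of $e^{-\theta\hat S}$. The first part is bounded by $\|\mathcal R_2\Pi_3\|$. For the second, use (12) and $\|\hat S\|,\|\hat H\|\le CNs^2$. By (1), this part is at most $2Ne^{-\sqrt s}(CNs^2)^{K+2}\le s^{-K}$. Together with (11),

$$
\|(HU^\dagger-U^\dagger H_{\rm eff})\Pi_2\|\le3Ns^{-K/2}.
$$

The range of $\Pi_2$ is invariant under $H_{\rm eff}$, which conserves every $n_I$. Duhamel's formula now yields

$$
\|(e^{-iHt}U^\dagger-U^\dagger e^{-iH_{\rm eff}t})\Pi_2\|\le3Nts^{-K/2}\le1/s.\tag{13}
$$

**Step 3: $U$ is nearly trivial near the probe.** Let $Q$ project onto the vacuum of $M$. Let $S_{\rm far}$ be the sum of the terms of $S$ that miss $P\cup M$. It is anti-Hermitian, since it is obtained by setting $h=0$ on edges meeting $P\cup M$. Put $\hat S_{\rm far}=\Pi_5S_{\rm far}\Pi_5$ and $U_{\rm far}=e^{\hat S_{\rm far}}$. Both commute with $Q$.

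The remaining terms, restricted to the range of $\Pi_5Q$, are of three kinds.

- Terms of order at least two have total norm at most $2(\ell_0+1/\gamma)s^{-1+2/100}\le s^{-1/2}$.
- At most $2D/\gamma$ terms of order one have an endpoint in $M$. Since $M$ is empty, each has norm at most $2\sqrt{2s}/(\gamma s)$.
- The other terms of order one join sites $i,j\in P$ with $x_j\le\kappa x_i$. By (i), $x_j\ge\gamma$. The matrix element is at most $2s\sqrt{x_ix_j}$, and the denominator has modulus at least $\xi_*sx_i/4$. Each such term has norm at most $C\sqrt\kappa$.

Hence $\|(\hat S-\hat S_{\rm far})Q\|\le\eta_0:=C\sqrt\kappa+s^{-1/3}$. By Duhamel's formula,

$$
\|(U-U_{\rm far})Q\|,\ \|(U^\dagger-U_{\rm far}^\dagger)Q\|\le\eta_0.\tag{14}
$$

**Step 4: the probe factors out.** By Poisson tail bounds, the initial state is within $(2Ne^{-s^{1/3}/4})^{1/2}\le1/s$ of its projection under $\Pi_1$. This projection has the form $\psi=\psi_P\otimes|0\rangle_M\otimes v$.

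Put $\phi=\Pi_2U_{\rm far}\psi$. The projectors factor over blocks, so $\phi=\psi_P\otimes|0\rangle_M\otimes v'$. Equations (12) and (14) give $\|\psi-U^\dagger\phi\|\le2\eta_0$. By (13) and (14), the true state at time $t$ is within $O(\eta_0)$ of

$$
U_{\rm far}^\dagger e^{-iH_{\rm eff}t}\phi=\big(e^{-iE_P(n)t}\psi_P\big)\otimes|0\rangle_M\otimes v''(t),
$$

where we used (6). In particular $\|v''(t)\|=1+O(\eta_0)$. Taking the partial trace proves the theorem. ∎

Condition (1) involves $N$. On a lattice we remove this dependence with a crude light cone. The argument combines moment bounds and truncation, as in [20, 21].

**Lemma 13.** *Assume polynomial growth. Start from any product of coherent states with $|\alpha_j|^2\le s$, where $s\ge C$, and let $t\ge1$. Let $\Lambda$ consist of the sites within distance $R=Cst^{d+1}$ of a probe $P$, for a sufficiently large $C$. Deleting all edges that leave $\Lambda$ changes $\rho_P(\tau)$ by at most $1/s$ in trace norm, for all $0\le\tau\le t$.*

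*Proof.* Fix a site $v$. Put $\mu_j(\tau)=e^{-(\operatorname{dist}(v,j)+4D\tau)/t}$ and $F=\sum_j\mu_jn_j$, and let $\phi=e^{F/2}\psi(\tau)$, where $\psi(\tau)$ is the evolved state. Conjugation by $e^{F/2}$ multiplies $b_i^\dagger b_j$ by $e^{(\mu_i-\mu_j)/2}$. In each sector of fixed total photon number, Cauchy–Schwarz gives

$$
\frac d{d\tau}\|\phi\|^2\le\sum_i\langle\phi|n_i|\phi\rangle\Big(\dot\mu_i+\sum_{j\sim i}2\sinh\frac{|\mu_i-\mu_j|}2\Big)\le0 .
$$

The last step uses $|\mu_i-\mu_j|\le\min\{1,2\mu_i/t\}$. Summing over sectors,

$$
\big\langle\exp(e^{-4D}n_v)\big\rangle_\tau\le\exp\Big(s\sum_j(e^{\mu_j(0)}-1)\Big)\le e^{Cst^d}.
$$

This holds with or without the deleted edges.

Take $n_c=C'st^d$ with $C'$ large. In both Hamiltonians, multiply the hopping on each edge $\{i,j\}$ meeting $\Lambda$ by the projector onto $n_i+n_j\le n_c$, with which it commutes. By the moment bound and Duhamel's formula, each evolved state changes by at most $Ct|\Lambda|e^{-cn_c}$. The truncated couplings have norm at most $n_c$.

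The Lieb–Robinson bound of [22] allows unbounded on-site terms. For nearest-neighbor couplings of norm at most $n_c$, and bounded observables $O$ on $P$ and $O'$ at distance $r$, it gives

$$
\|[O(\tau),O']\|\le C\|O\|\|O'\|e^{Cn_c\tau-r}.
$$

Apply this to the truncated evolution inside $\Lambda$, with $O'$ a deleted coupling. Duhamel's formula bounds the effect of deleting these couplings by $Ct|\Lambda|n_ce^{Cn_ct-R}$. Choose $R$ to be a large multiple of $n_ct$. Since $t|\Lambda|$ is polynomial in $n_c\ge s$, the total error is at most $1/s$. ∎

## E The protocol for an $N$-mode system

*Proof of Theorem 1.* Choose a large constant $A$, and then a large integer $K_0\ge A$. The constants in the estimates below do not depend on these two choices. In the three cases of the theorem, set:

| Case | $K-K_0$ | $s$ |
|---|---|---|
| 1 | $\lceil\sqrt{\log(1/\epsilon)}\rceil$ | $e^{AK}$ |
| 2 | $\lceil\sqrt{\log(N/\epsilon)}\rceil$ | $e^{AK}$ |
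| 3 | $\lceil\log(N/\epsilon)\rceil$ | $K^A$ |

**Patterns.** In case 3, use one pattern for each probe and each point of the grid (9). All sites outside the probe form one moat. By (10), the pattern is admissible with $\gamma=\xi_*q^{-\ell_0}/2$. There are $O(N)$ patterns.

In cases 1 and 2, let $\gamma=e^{-C_2K}$ with $C_2$ large. First apply Lemma 8 with $\delta=\gamma/(2K)$ and $p=e^{-K^3}$. Project the resulting estimates $\tilde\xi_i$ onto the set $\xi_*\le|\xi|\le1$.

Greedily color the probes with $e^{O(K)}$ colors, so that probes of the same color are at distance greater than $3K$. For each color and each $(j_1,\dots,j_{\ell_0})$, assign the values (9) to all probes of that color. The moat of each such probe consists of the other sites within distance $K$ of it. All remaining sites form the wall.

Choose the wall values $x_i\in[1/2,1]$ one at a time. For each $k\in\mathcal K$ whose last nonzero wall coordinate is $i$, require

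$$
\Big|\sum_{j\in{\rm wall}}k_j\tilde\xi_jx_j\Big|\ge2\gamma .
$$

There are $e^{O(K)}$ connected sets of at most $K+1$ sites containing $i$, and each supports $e^{O(K)}$ vectors with $|k|\le2K$. Each requirement excludes an interval of length at most $4\gamma/\xi_*$. A choice therefore exists when $C_2$ is large.

Conditions (ii) and (iii) hold by construction, for large $C_2$. A connected set of at most $K+1$ sites cannot meet two probes, or a probe and the wall. So (i) follows from (10) and the wall requirements, on any induced subgraph where the coarse estimates are accurate. Every probe in the pattern is $\kappa$-isolated, with $\kappa=m_*/q$.

**Experiments.** Let $\epsilon'=\epsilon s^{-C_3}$, where the constant $C_3$ is fixed below. Use the intensities $s_a$ of Lemma 7 with $q_0=q^{\ell_0}$, so that $s_ax_P$ is an integer vector. Use the times $t_j$ of Lemma 5 with $\nu_{\max}=s^3$, stopping at the first time $t_{\max}\ge2/\epsilon'$. The number of times is $J\le C\log(s/\epsilon)\le CK^2$. For each pattern, intensity and time, repeatedly prepare the coherent state, let it evolve, and measure the probes as in Lemma 6.

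Fix a probe $P$. In case 1, use Lemma 13 with $t=t_{\max}$ to restrict to $N'\le(s/\epsilon)^C$ sites around it. This restriction leaves $E_P$ unchanged, since $R\ge K$. In the other cases, put $N'=N$. Our choices give

$$
\log\big(N'(1+t_{\max})\big)\le C(1+K/A)\log s\le(K/4)\log s.\tag{15}
$$

For large $A$, the first inequality in (1) also holds. In cases 1 and 2, the coarse estimates are accurate on all $N'$ sites, except with probability $N'e^{-K^3}$. This is at most $\epsilon^2/K$ for large $K_0$.

Suppose that the coarse estimates are accurate on these sites, and that the SPAM errors are at most $K^{-\ell_0-4}$. By Theorem 4, at every intensity and time the measured state of $P$ is within trace norm

$$
\eta=4K^{-\ell_0-4}
$$

of the ideal state in that theorem.

**Frequencies.** Let $\mathcal U=\prod_{i\in P}\{0,\dots,\lfloor\sqrt{sx_i}\rfloor\}$ be the set of offsets. Consider the levels $n=s_ax_P+u+e$, where $u\in\mathcal U$ and $e\in\{0,1\}^P$. Each coordinate is within two standard deviations of its Poisson mean. By Stirling's formula and $s_a\le2K^2s$, the amplitudes $c_n=\langle n|\psi_P\rangle>0$ satisfy

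$$
c_n^2\ge a_0:=cK^{-\ell_0}/|\mathcal U| .
$$

When the first coordinate of $e$ is zero, the ideal value of $\langle n+e_1|\rho_P(t)|n\rangle$ is $c_{n+e_1}c_ne^{-i\nu(n)t}$. Its modulus is at least $a_0$.

The error $\eta$ may be much larger than $a_0$, but it cannot affect most levels. Indeed, testing against a shift with suitable phases shows that

$$
\sum_n|\langle n+e_1|X|n\rangle|\le\|X\|_1
$$

for every trace-class $X$. At each intensity and time, at most $4\eta/a_0$ of these matrix elements therefore differ from their ideal values by more than $a_0/4$.

Call an offset *bad* if it uses such an element for some $a$, $j$ and $e$. The fraction of bad offsets is at most

$$
\frac{2^{\ell_0}KJ\cdot4\eta}{a_0|\mathcal U|}\le\frac CK<\frac12 .
$$

By Lemma 6 and Hoeffding's inequality, $s^C$ repetitions per setting estimate all the required matrix elements within $a_0/4$, except with probability $\epsilon^2/K$. For an offset that is not bad, every phase is then correct within $\pi/6$. Lemma 5 returns all of its frequencies with error at most $\epsilon'$.

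**Coefficients.** Perform the following computation for each offset, and take the median of the results over $\mathcal U$.

For a single site, apply Lemma 7 first to $\nu(zx+u)/(zx)$, obtaining $\xi_i$. Then apply it to $\nu(zx+u)-\xi_i(zx+u)$, evaluated with this estimate, obtaining $\omega_i$. For $\ell\ge2$, apply it to $z^{2\ell-2}\Delta_PE_P(zx_P+u)$, obtaining $W_PG_\xi(x_P)$. Here $\Delta_PE_P$ is an alternating sum of $2^{\ell-1}$ measured frequencies.

By (7) and Lemma 11, these functions satisfy the hypotheses of Lemma 7 with $\Phi\le s^C$. Inequality (15) gives $s^{-K/4}\le\epsilon'$. All the medians therefore have error at most $s^C\epsilon'$.

Project the refined estimates $\hat\xi_i$, $i\in P$, onto their allowed range. Select the grid point that maximizes $|G_{\hat\xi}|$, and divide its estimate of $W_PG_\xi$ by $G_{\hat\xi}$. Lemma 12 bounds the resulting error in $W_P$ by $s^C\epsilon'$. This exponent does not depend on $C_3$, so we can choose $C_3$ to make every error at most $\epsilon/2$.

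Each estimate relies on $O(1)$ probes and patterns. It fails with probability at most $C\epsilon^2/K\le\epsilon^2/32$. After clipping to $[-2,2]$, its mean squared error is at most $\epsilon^2/4+16\cdot\epsilon^2/32\le\epsilon^2$.

**Costs.** Including the coarse stage, we use $s^{O(1)}$ experiments in cases 1 and 2, and $Ns^{O(1)}$ in case 3. Each lasts at most $4s^{C_3}/\epsilon$ and has at most $2K^2s$ photons per mode on average. All stages tolerate SPAM errors of size $s^{-O(1)}$. Taking $\Gamma$ to be a sufficiently large fixed power of $s$ proves the theorem. ∎

*Proof of Corollary 2.* Estimate $|h_{ij}|^2$ with RMSE $h_*\epsilon/2$, clip to $[0,1]$, and take the square root. This estimates $|h_{ij}|$ with RMSE at most $\epsilon/2$. Lemma 8, at constant precision, gives the sign with failure probability $\epsilon^2/8$ from $O(\log(1/\epsilon))$ further experiments. ∎

## F Lower bounds

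We adapt the unitary-equivalence obstruction of [9] to unbounded photon numbers, and quantify how the interaction lifts it. A protocol may choose finitely many experiments adaptively, with total time at most $T$ for every sequence of outcomes.

*Proof of Theorem 3.* For part 1, take

$$
\omega_1=-\omega_2=\tfrac12\cos\theta,\qquad h_{12}=\tfrac12\sin\theta .
$$

Let $H$ and $H'$ correspond to $\theta=\pi/4$ and $\theta=\pi/4+\delta$. Their quadratic parts are conjugate under a beam splitter $U$ of angle $\delta/2$. On the sector with $n$ photons in total,

$$
\|U-1\|\le C\delta n,\qquad\|H'-H\|\le C\delta n,\qquad\|H'-UHU^\dagger\|\le C\xi\delta n^2 .
$$

The last bound holds because the difference is a quartic polynomial with coefficients $O(\xi\delta)$. Use the second bound for $t\le1$, and the other two for $t>1$. Duhamel's formula gives

$$
\|e^{-iH't}-e^{-iHt}\|\le C\delta n^2\big(\min\{1,t\}+\xi t\big).
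$$

Purify the input of an experiment. By the photon budget, the two output vectors are at distance at most $C\delta\bar n^2(\min\{1,t\}+\xi t)$. Their overlap is therefore at least

$$
1-C\delta^2\bar n^4(1+\xi^2T)\,t .
$$

Measurement cannot decrease fidelity, so this also bounds the affinity $\int\sqrt{pp'}$ of the two outcome distributions from below. Backward induction over the experiments shows that the two distributions of the complete record have affinity at least

$$
1-C\delta^2\bar n^4(T+\xi^2T^2).
$$

Take $\delta$ to be a sufficiently large constant times $\epsilon$. The two values of $\omega_1$ then differ by at least $4\epsilon$, as do those of $|h_{12}|^2$. An estimator with RMSE $\epsilon$ identifies the Hamiltonian with error probability at most $1/4$. This forces the affinity to be at most $\sqrt3/2$. Hence $T+\xi^2T^2\ge c/(\bar n^4\epsilon^2)$, which proves part 1.

For part 2, keep $H$ and take $U=e^{i\delta n_1}$ and $H'=UHU^\dagger$. This multiplies $h_{12}$ by $e^{i\delta}$ and preserves the interaction. The same argument applies without the terms containing $\xi$. ∎
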